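# A Threshold for the Sparsity of Iterates in L1-regularized Optimization with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for L1-regularized problems often keep their iterates nearly as sparse as the solution. We determine, up to constant factors, when this is possible in the worst case. Consider a smooth convex loss accessed through values and derivatives, an objective with quadratic growth, and a solution with $s$ non-zeros among $n$ features. Let $\kappa$ be the condition number and $\kappa_1\le\kappa$ its coordinate-wise version. Suppose that the loss is evaluated only at points with at most $B$ non-zeros.

If $B$ exceeds a constant multiple of $\kappa_1s$, a randomized method that knows these parameters attains Nesterov's accelerated rate, up to a $\log\log(1/\epsilon)$ factor. If $4s\le B\le c\min(n,\kappa_1s)$ for a small constant $c$, then $(\min(n,\kappa s)/B)^{\Theta(s)}$ evaluations are necessary and, up to $\sqrt\kappa$ and logarithmic factors, sufficient. The lower bound holds at a fixed relative accuracy, even for randomized methods that solve every working-set sub-problem exactly.

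We also give a deterministic accelerated Gauss-Southwell method with $O(\kappa s)$ non-zeros under restricted smoothness and strong convexity. For logistic regression and L2-loss support vector machines, we prove a separate lower bound that is exponential in $s$. It uses $2^{n-1}$ instances and does not control the condition number.

**Keywords:** L1 regularization, sparse iterates, working-set methods, Gauss-Southwell rule, acceleration, oracle complexity

## 1. Introduction

L1 regularization is the standard convex tool for training a model that uses few features. It leads to the problem

$$\min_{w\in R^n}\quad f(w)\equiv\|w\|_1+L(w),\tag{1}$$

where $L$ is a convex loss. In linear classification with instances $x_i\in R^n$ and labels $y_i\in\{-1,+1\}$,

$$L(w)=C\sum_{i=1}^l\xi(y_iw^Tx_i).\tag{2}$$

The choice $\xi(t)=\log(1+e^{-t})$ gives logistic regression, and $\xi(t)=\max(1-t,0)^2$ gives L2-loss support vector machines (SVMs).

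A solver gains the most from a sparse solution when its intermediate models are sparse too, because its sub-problems then involve few features. Yuan et al. (2010, Section 8.3) tracked the number of non-zeros for the solvers in their comparison. Most passed through dense models. The exception was CGD-GS, whose iterates stayed nearly as sparse as the solution. The authors attributed this behavior to its use of gradients for choosing variables.

Their observation raises a basic question. Can some rule for choosing variables always reach a sparse solution through sparse iterates, and at what cost? We show that the answer has a threshold. Above it, sparsity costs almost nothing. Below it, no rule is much better than guessing the support.

### 1.1 Assumptions and the Main Result

Let $\|w\|_0$ be the number of non-zeros of $w$. For integers $1\le s\le B$, we assume the following.

- **(A1)** $L$ is convex and differentiable, $\nabla L$ is $M$-Lipschitz, and each $\nabla_jL$ is $M_1$-Lipschitz as a function of $w_j$.
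- **(A2)** Problem (1) has a solution $w^*$ with $\|w^*\|_0\le s$ and value $f^*$. Whenever $\|w\|_0\le B$ and $f(w)\le f(0)$,
$$f(w)-f^*\ge\frac\mu2\|w-w^*\|^2.$$

We take $0<\mu\le M_1\le M$ and define

$$\kappa\equiv M/\mu,\qquad\kappa_1\equiv M_1/\mu,\qquad N\equiv\min(n,\kappa s).$$

For logistic regression with data matrix $X$, one may use $M=C\|X\|^2/4$ and $M_1=C\max_j\sum_ix_{ij}^2/4$. The growth condition in (A2) is weaker than strong convexity and can hold when $n>l$.

An *evaluation* returns $L(w)$ and $\nabla L(w)$. A method is *$B$-sparse* if it accesses $L$ only by evaluations at points with $\|w\|_0\le B$.

For the lower bound we allow a stronger operation. Let $R^J$ be the subspace of vectors supported on $J$. A *working-set call* names a set $J$ with $|J|\le B$. It may return any information, provided that two losses agreeing on an open set containing $R^J$ produce the same answer. One call can therefore solve the sub-problem on $J$ exactly and report the full gradient at every point of $R^J$.

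**Theorem 1** *Assume (A1) and (A2). In (a) and (b), the method is given $s,\mu,M_1,M$, a bound $\Delta\ge f(0)-f^*$ with $\Delta>0$, an integer $K\ge1$, and $\delta\in(0,1)$.*

*(a) If $B\ge20000\,\kappa_1s$, a randomized $B$-sparse method finds $w$ with $f(w)-f^*\le2^{-K}\Delta$, with probability at least $1-\delta$, in*
$$O\big(\sqrt\kappa\,K\log(2K/\delta)\big)$$
*evaluations.*

*(b) If $B\ge4s$, the same holds with the number of evaluations multiplied by $\max(1,4800N/B)^s$.*

*(c) Fix $n$, $s$, $\kappa_1\le\kappa$, $\rho\in(0,1/2]$, and $B$ with $s\le B\le\min(n,\rho^2\kappa_1s/48)$. For every randomized method that makes at most $Q$ working-set calls, there is a nonnegative, strongly convex loss with these parameters on which the output $w$ satisfies*
$$\Pr\left[\frac{f(w)-f^*}{f^*}\le\frac\rho6\right]\le(Q+1)\left(\frac{384B}{\rho^2N}\right)^{(1-\rho)s}.$$
*The output is allowed to be dense.*

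For example, take $\rho=1/2$ and $s\le B\le\min(n,\kappa_1s)/6144$. Reaching relative error $1/12$ with probability $1/2$ then takes at least $2^{s-1}-1$ calls. Thus the coordinate-wise condition number $\kappa_1$ locates the threshold, while $\kappa$ and $n$ govern the cost below it. Taking $\rho$ small brings the exponent in (c) close to that in (b). We have not optimized the constants.

### 1.2 Organization and Notation

Section 2 reviews earlier results. Section 3 gives the methods for Theorem 1(a) and (b), and Section 4 gives a deterministic Gauss-Southwell method. Section 5 constructs the losses for Theorem 1(c). Section 6 treats logistic regression and L2-loss SVMs, and Section 7 concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the 2-norm and

$$D(p,q)\equiv L(p)-L(q)-\nabla L(q)^T(p-q).$$

Under (A1), Theorem 2.1.5 of Nesterov (2004) gives

$$\frac1{2M}\|\nabla L(p)-\nabla L(q)\|^2\le D(p,q)\le\frac M2\|p-q\|^2.\tag{3}$$

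The operator $H_s$ keeps $s$ entries of largest magnitude and sets the others to zero. It returns a nearest $s$-sparse vector, so

$$\|H_s(w)-u\|\le2\|w-u\|\quad\text{if }\|u\|_0\le s.\tag{4}$$

All our methods use the coefficients

$$a_t\equiv\frac t{4M},\qquad A_t\equiv\sum_{i=1}^ta_i=\frac{t(t+1)}{8M},\qquad\theta_t\equiv\frac{a_t}{A_t},\qquad\text{for which }A_t\theta_t^2\le\frac1{2M}.\tag{5}$$

## 2. A Survey of Existing Results

### 2.1 Decomposition and Working-set Methods

CGD-GS is due to Tseng and Yun (2009) and Yun and Toh (2011). Later working-set solvers include those of Johnson and Guestrin (2015) and Massias et al. (2018). Fang et al. (2020) bound the number of variables touched by greedy coordinate descent in terms of the slack in the optimality conditions. Our upper bounds need no such slack, and our lower bound holds when it is as large as possible.

### 2.2 Greedy Selection and Hard Thresholding

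A related literature seeks a sparse point whose value under a smooth objective is within $\epsilon$ of the best $s$-sparse value. Under strong convexity or its restricted version, greedy selection uses $O(\kappa_1s\log(1/\epsilon))$ non-zeros (Shalev-Shwartz et al., 2010). Iterative hard thresholding uses $O(\kappa^2s)$ (Jain et al., 2014).

Axiotis and Sviridenko (2021) obtain sparsity linear in the condition number without the logarithm, using sub-problem solves. Axiotis and Sviridenko (2022) obtain $O(\kappa s)$ non-zeros in $O(\kappa\log(1/\epsilon))$ gradient steps. Polynomial methods at this level of sparsity were therefore known for smooth objectives. Our contribution above the threshold is the accelerated rate.

### 2.3 Accelerated Methods

Lin and Xiao (2015) keep accelerated iterates sparse by homotopy, for least-square problems under restricted eigenvalue and noise-level assumptions. Conditional gradient sliding (Lan and Zhou, 2016) combines an accelerated gradient count with iterates built from few vertices. Section 4 uses the same principle of balancing momentum against the error of a sparse step.

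Algorithm 1 is based on accelerated dual averaging (Nesterov, 2005; Tseng, 2008). Adding a 1-norm to its proximal term follows Xiao (2010). Its random rounding is a form of Maurey's argument (Pisier, 1981). Restarts on shrinking norm balls were used for sparse problems by Agarwal et al. (2012).

### 2.4 Lower Bounds

The lower bounds of Shalev-Shwartz et al. (2010) and Jaggi (2013) use problems with no good sparse point. The hardness result of Foster et al. (2015) concerns non-convex subset selection. Garber (2026) restricts access to the regularizer but leaves gradient calls unrestricted.

Here the problem is convex, its unique solution is sparse, and only the evaluation points are restricted. We know of no earlier exponential lower bound in this setting. Hiding a random set behind a symmetric function is a familiar technique (for example, Svitkina and Fleischer, 2011). Our use of parity is borrowed from statistical query learning (Kearns, 1998).

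## 3. Dual Averaging with Sparse Iterates

Fix a center $v$ with $\|v\|_0\le s$ and a number $\tau\ge0$. The random vector $\mathrm{Round}(z)$ treats coordinates independently. If $v_j=0$ and $0<|z_j|<\tau$, it replaces $z_j$ by $\tau\,\mathrm{sgn}(z_j)$ with probability $|z_j|/\tau$, and by zero otherwise. Other coordinates are unchanged. Every use of Round draws fresh randomness.

---

**Algorithm 1** One run of sparse dual averaging

1. Given $v$, a closed convex set $Z\ni v$, $\lambda\ge0$, $\tau\ge0$, and $T$. Let $w^0=z^0=v$.
2. For $t=1,\ldots,T$
   - $\bar w^t=(1-\theta_t)w^{t-1}+\theta_t\,\mathrm{Round}(z^{t-1})$.
   - Evaluate $g^t=\nabla L(\bar w^t)$ and let $\ell_t(z)=L(\bar w^t)+(g^t)^T(z-\bar w^t)$.
   - Let $z^t$ minimize over $Z$ the function
   $$\Phi_t(z)\equiv\tfrac12\|z-v\|^2+\lambda\|z-v\|_1+\sum_{i=1}^ta_i\big(\ell_i(z)+\|z\|_1\big).$$
   - $w^t=(1-\theta_t)w^{t-1}+\theta_t\,\mathrm{Round}(z^t)$.
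3. Return $w^T$.

---

Because coordinates are rounded independently, the rounding error depends on $M_1$ rather than $M$. Appendix A proves the resulting estimate.

**Lemma 2** *Assume (A1), $w^*\in Z$, $\|w^*-v\|\le r$, and $\|w^*-v\|_1\le R$. Suppose that either $\tau=0$ or $Z\subset\{z\mid\|z-v\|_1\le R\}$. Then*
$$E\left[A_T\big(f(w^T)-f^*\big)+\sum_{t=1}^Ta_tD(w^*,\bar w^t)\right]\le\frac{r^2}2+\lambda R+\frac{TM_1\tau R}M.\tag{6}$$

### 3.1 A Restarting Framework

Supports grow during a run, so we restart from a thresholded point.

---

**Algorithm 2** Restarting with at most $B$ non-zeros

1. Given $\alpha\in(0,1]$. Let $\tilde w=0$ and $T=\lceil23\sqrt\kappa\rceil$.
2. For $k=0,\ldots,K-1$
   - Let $v=H_s(\tilde w)$, $r^2=8\Delta/(2^k\mu)$, and $R=\sqrt{2s}\,r$.
   - Perform $\lceil\alpha^{-1}\ln(K/\delta)\rceil$ independent runs of Algorithm 1. Discard a run as soon as it forms a point $\bar w^t$ or $w^t$ with more than $B$ non-zeros, without evaluating that point.
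   - Replace $\tilde w$ by the point with the smallest $f$ among $\tilde w$ and the outputs.
3. Return $\tilde w$.

---

Suppose that stage $k$ begins with $f(\tilde w)-f^*\le2^{-k}\Delta$. By (A2) and (4), $\|v-w^*\|\le r$. Since $v-w^*$ has at most $2s$ non-zeros, also $\|v-w^*\|_1\le R$.

Call a run *successful* if it is not discarded and

$$f(w^T)-f^*\le\mu r^2/16=2^{-k-1}\Delta.$$

If each run succeeds with probability at least $\alpha$, the stage fails with probability at most $\delta/K$. A union bound shows that Algorithm 2 reaches accuracy $2^{-K}\Delta$ with probability at least $1-\delta$. It uses $O(\alpha^{-1}\sqrt\kappa\,K\log(2K/\delta))$ evaluations. The next two lemmas, which assume $\|v-w^*\|\le r$, therefore prove Theorem 1(a) and (b).

We will use $T\le24\sqrt\kappa$ and $A_T\ge T^2/(8M)\ge64/\mu$.

### 3.2 Above the Threshold: Random Rounding

**Lemma 3** *Let $B\ge20000\,\kappa_1s$. With*
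$$Z=\{z\mid\|z-v\|_1\le R\},\qquad\lambda=0,\qquad\tau=\frac{Mr^2}{2TM_1R},$$
*a run succeeds with probability at least $1/2$.*

**Proof** Consider the run without discarding. The right side of (6) equals $r^2$, so $E[f(w^T)-f^*]\le\mu r^2/64$. By Markov's inequality, the gap exceeds $\mu r^2/16$ with probability at most $1/4$.

Each of the $2T$ rounded vectors has in expectation at most $R/\tau$ non-zeros outside $\mathrm{supp}(v)$. The expected total is at most

$$2TR/\tau=8T^2sM_1/M\le4608\,\kappa_1s.$$

It exceeds $18432\,\kappa_1s$ with probability at most $1/4$. Every $\bar w^t$ and $w^t$ is a combination of $v$ and these vectors. If neither bad event occurs, the run succeeds. ∎

### 3.3 Below the Threshold: Random Feature Subsets

With a smaller budget we guess. Let $J$ contain $\mathrm{supp}(v)$, and let it contain each other feature independently with probability

$$\pi\equiv\min\big(1,B/(4800N)\big).$$

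Each run draws a new $J$.

**Lemma 4** *Let $B\ge4s$. With $Z=R^J$, $\lambda=r^2/(2R)$, and $\tau=0$, a run succeeds with probability at least $\pi^s/2$.*

The set $J$ may be far larger than $B$. However, when it contains the optimal support, only $O(N)$ features ever accumulate enough gradient to overcome $\lambda$. Appendix B makes this precise.

## 4. An Accelerated Gauss-Southwell Method

Algorithm 1 is randomized and stores a dense sum of gradients. We now give a deterministic method closer to CGD-GS. Outside its working set, it needs only the largest entries of the current gradient. Its sparsity depends on $\kappa$ instead of $\kappa_1$, but its assumptions concern only sparse points.

We allow any weight $\gamma\ge0$ and minimize $F(w)\equiv\gamma\|w\|_1+L(w)$. Let $\beta_t\equiv1+\mu A_t$.

---

**Algorithm 3** Accelerated Gauss-Southwell method

1. Let $v=0$, $T=\lceil11\sqrt\kappa\rceil$, and $b=64Ts$.
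2. For $k=1,\ldots,K$ (outer iterations)
   - Let $w^0=z^0=v$ and $J_0=\mathrm{supp}(v)$.
   - For $t=1,\ldots,T$ (inner iterations)
     - Let $\bar w^t=(1-\theta_t)w^{t-1}+\theta_tz^{t-1}$ and $g^t=\nabla L(\bar w^t)$.
     - Obtain $J_t$ by adding to $J_{t-1}$ the $b$ outside indices with the largest $|g_j^t|$. Add all of them if fewer remain.
     - Let $z^t$ minimize over $R^{J_t}$ the function
     $$q_t(z)\equiv\tfrac{\beta_{t-1}}2\|z-z^{t-1}\|^2+a_t\Big((g^t)^Tz+\tfrac\mu2\|z-\bar w^t\|^2+\gamma\|z\|_1\Big).$$
     - Let $w^t=(1-\theta_t)w^{t-1}+\theta_tz^t$.
   - Record $w^T$ and let $v=H_s(z^T)$.
3. Return the recorded point with the smallest $F$.

---

The function $q_t$ is separable and is minimized by soft-thresholding.

**Theorem 5** *Let $L$ be differentiable, $0<\mu\le M$, $\kappa=M/\mu$, and $B\ge10^4\kappa s$. In place of (A1) and (A2), assume*
$$\frac\mu2\|p-q\|^2\le D(p,q)\le\frac M2\|p-q\|^2\quad\text{whenever }\|p\|_0,\|q\|_0\le B.\tag{7}$$
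*Let $F_s\equiv\min\{F(u)\mid\|u\|_0\le s\}$. Algorithm 3 is $B$-sparse, uses $O(\sqrt\kappa\,K)$ evaluations, and returns $w$ with $\|w\|_0\le10^4\kappa s$ and*
$$F(w)-F_s\le2^{-K}\big(F(0)-F_s\big).$$

The proof is in Appendix C. If $\gamma=1$ and (1) has an $s$-sparse solution, then $F_s=f^*$. If $\gamma=0$, the theorem reduces the $O(\kappa\log(1/\epsilon))$ steps of Axiotis and Sviridenko (2022) to $O(\sqrt\kappa\log(1/\epsilon))$ at the same order of sparsity.

## 5. A Lower Bound for General Smooth Losses

We build losses that look the same at sparse points, unless those points already use most of the optimal support. Under the conditions of Theorem 1(c), set

$$G\equiv\frac4\rho,\qquad\Lambda\equiv\frac{G^2B}s,\qquad m\equiv\min\big(n,\lfloor\rho^2\kappa s/48\rfloor\big).$$

Then $m\ge B$ and $m\ge\rho^2N/96$. Let $S\subset\{1,\ldots,m\}$ have size $s$, and let $u\in R^n$ be its indicator vector. Define

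$$h(w)\equiv s+\max_{d\in[0,G]^m}\ \sum_{j=1}^m\left(-d_jw_j-\frac{(G-d_j)^2}{2\Lambda}\right).\tag{8}$$

Let $h_S$ be given by the same formula with the extra constraint $\sum_{j\in S}d_j\ge4s$. Using the smoothed positive part

$$\psi(t)\equiv\begin{cases}0&\text{if }t\le-s,\\(t+s)^2/(2s)&\text{if }-s\le t\le0,\\t+s/2&\text{if }t\ge0,\end{cases}$$

we define the loss

$$L_S(w)\equiv\tfrac12\|w-2u\|^2+\psi\big(h_S(w)+2u^Tw\big).\tag{9}$$

**Lemma 6** *The loss $L_S$ has the following properties.*

1. *It is nonnegative and $1$-strongly convex, and it satisfies (A1) with $M=\kappa$ and $M_1=\kappa_1$.*
2. *The unique solution of (1) is $u$, with $f^*=3s/2$ and $f(w)-f^*\ge\|w-u\|^2/2$ for all $w$.*
3. *If $|J|\le B$ and $|S\setminus J|>\rho s$, then on an open set containing $R^J$ it equals*
$$L_0(w)\equiv\tfrac12\|w\|^2+h(w)+\tfrac52s,$$
*which does not depend on $S$.*

Appendix D proves the lemma and derives Theorem 1(c).

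These problems are far from degenerate. Every non-zero optimal coefficient equals one, and $\nabla_jL_S(u)=0$ for $j\notin S$. At the all-ones vector the argument of $\psi$ is at most $-s$, so the gradient there is $w-2u$. A single dense evaluation thus reveals the solution, and the difficulty comes entirely from keeping the iterates sparse.

## 6. Logistic Regression and L2-loss Support Vector Machines

The loss (9) is not given in the form (2). We now show that an exponential barrier also occurs for the two usual classification losses.

Let $S$ be the union of disjoint sets $S_1$ and $S_2$ of size $s/2$. The training set consists of the following vectors in $\{0,1\}^n$:

- one copy of each vector that vanishes outside $S$ and has an odd number of ones in $S$;
- two copies of each vector that does not vanish outside $S$ and has an odd number of ones in each of $S_1$ and $S_2$.

Each pattern outside $S$ occurs $2^{s-1}$ times, so $l=2^{n-1}$. All labels are $+1$. Negating any instance together with its label leaves (2) unchanged, so the two classes can be balanced if desired.

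In this section, a call on $J$ returns the value, full gradient, and full Hessian of $L$ at every point of $R^J$. For L2 loss we use the usual generalized Hessian.

**Theorem 7** *Let $s\ge6$ be even and $s\le B\le n/2$. For logistic loss and for L2 loss, there is a value $C$, depending only on $n$ and $s$, with the following properties.*

1. *On each training set above, (1) has a unique solution, and its support is $S$.*
2. *For every randomized method that makes at most $Q$ calls with $|J|\le B$ and outputs $w$ with $\|w\|_0\le B$, one of these training sets gives*
$$\Pr[f(w)\le2f^*]\le(Q+1)\,\frac{s^2}4\left(\frac Bn\right)^{s/2-2}.$$

The proof is in Appendix E. The theorem covers every rule that chooses variables from present and past gradients and Hessians, including Gauss-Southwell rules. It does not cover a method that inspects the data matrix directly.

## 7. Discussions and Conclusions

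Gradient-based selection can keep iterates sparse, as Yuan et al. (2010) observed, and Theorem 5 shows that it is compatible with acceleration. However, no selection rule can efficiently keep the iterates within a constant factor of the solution's size for all smooth convex losses. In the worst case, a factor of order $\min(\kappa_1,n/s)$ is necessary to avoid a cost exponential in $s$. That factor also suffices for accelerated convergence, by Theorem 1(a) or, when $B=n$, by the usual dense method.

The results have three main limitations.

- The constants are large, the methods need bounds on $s$ and the curvature, and we report no experiments.
- The lower bounds concern access through values and derivatives.
- The location of the threshold is proved for general smooth convex losses. Theorem 7 has exponentially many instances and does not control $\kappa$.

It remains open how much sparse iterates cost for losses of the form (2) when both $l$ and $\kappa$ are polynomial in $n$.

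## Appendix A. Proof of Lemma 2

Let $\zeta$ be a finitely supported random vector with independent, mean-zero coordinates. Let $\zeta^{(j)}$ be $\zeta$ with coordinate $j$ set to zero. For fixed $w$, independence gives $E[\nabla_jL(w+\zeta^{(j)})\zeta_j]=0$, and (A1) gives

$$|\nabla_jL(w+\zeta)-\nabla_jL(w+\zeta^{(j)})|\le M_1|\zeta_j|.$$

Summing over $j$ and using convexity, we obtain

$$E[L(w+\zeta)]-L(w)\le E[\nabla L(w+\zeta)^T\zeta]\le M_1E\|\zeta\|^2.\tag{10}$$

For $z\in Z$, the error $\mathrm{Round}(z)-z$ is such a vector, and its expected squared norm is at most $\tau R$. Moreover, $E\|\mathrm{Round}(z)\|_1=\|z\|_1$.

Fix $t$, write $\theta=\theta_t$, and introduce the unrounded points

$$p\equiv(1-\theta)w^{t-1}+\theta z^t,\qquad q\equiv(1-\theta)w^{t-1}+\theta z^{t-1}.$$

By the definition of $D$, Young's inequality, and (3),

$$\begin{aligned}D(p,\bar w^t)&=D(p,q)+D(q,\bar w^t)+\big(\nabla L(q)-\nabla L(\bar w^t)\big)^T(p-q)\\&\le M\|p-q\|^2+D(q,\bar w^t)+D(\bar w^t,q)\\&=M\theta^2\|z^t-z^{t-1}\|^2+\big(\nabla L(\bar w^t)-\nabla L(q)\big)^T(\bar w^t-q).\end{aligned}$$

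Given the past, $q$ is fixed and $\bar w^t-q$ is $\theta$ times a fresh rounding error. By (10), the last term has expectation at most $M_1\theta^2\tau R$.

Applying (10) to the second rounding gives

$$Ef(w^t)\le E\big[L(p)+(1-\theta)\|w^{t-1}\|_1+\theta\|z^t\|_1\big]+M_1\theta^2\tau R.$$

Since $\ell_t$ is affine and $\ell_t\le L$,

$$L(p)=\ell_t(p)+D(p,\bar w^t)\le(1-\theta)L(w^{t-1})+\theta\ell_t(z^t)+D(p,\bar w^t).$$

Combining these estimates, multiplying by $A_t$, and using (5), we get

$$E\big[A_tf(w^t)-A_{t-1}f(w^{t-1})\big]\le E\Big[a_t\big(\ell_t(z^t)+\|z^t\|_1\big)+\tfrac12\|z^t-z^{t-1}\|^2\Big]+\frac{M_1\tau R}M.$$

The function $\Phi_{t-1}$ is $1$-strongly convex and is minimized over $Z$ at $z^{t-1}$. Hence the bracket on the right is at most $\Phi_t(z^t)-\Phi_{t-1}(z^{t-1})$. Summing over $t$, with $A_0=\Phi_0(z^0)=0$, yields

$$E[A_Tf(w^T)]\le E[\Phi_T(z^T)]+TM_1\tau R/M.$$

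Finally,

$$\Phi_T(z^T)\le\Phi_T(w^*)\le\frac{r^2}2+\lambda R+A_Tf^*-\sum_{t=1}^Ta_tD(w^*,\bar w^t).$$

This proves (6). ∎

## Appendix B. Proof of Lemma 4

Let $S=\mathrm{supp}(w^*)$. The event $S\subset J$ has probability at least $\pi^s$. We condition on it and consider the run without discarding.

For each such $J$ the run is deterministic, and the right side of (6) equals $r^2$. Both terms on its left side are nonnegative, so

$$f(w^T)-f^*\le\frac{\mu r^2}{64}\qquad\text{and}\qquad\sum_{t=1}^Ta_tD(w^*,\bar w^t)\le r^2.\tag{11}$$

It remains to bound the supports.

For $j\notin\mathrm{supp}(v)$, separability shows that $z_j^t\ne0$ exactly when $j\in J$ and

$$\Big|\sum_{i=1}^ta_ig_j^i\Big|>A_t+\lambda.\tag{12}$$

Let $P$ be the set of $j\notin\mathrm{supp}(v)$ that satisfy (12) for some $t\le T$. All points of the run are supported on $\mathrm{supp}(v)\cup(P\cap J)$.

Put $g^*=\nabla L(w^*)$ and $\sigma_j=\sum_{t=1}^Ta_t|g_j^t-g_j^*|$. Optimality gives $|g_j^*|\le1$, so $j\in P$ implies $\sigma_j>\lambda$. By the triangle and Cauchy-Schwarz inequalities, (3), and (11),

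$$\|\sigma\|^2\le A_T\sum_{t=1}^Ta_t\|g^t-g^*\|^2\le2MA_Tr^2.$$

Since $\lambda^2=r^2/(8s)$, we get $|P|\le2T(T+1)s\le1200\kappa s$. As $|P|\le n$ too, it follows that $|P|\le1200N$.

Now fix $j\notin S\cup\mathrm{supp}(v)$, and fix the membership in $J$ of all other indices. The runs with $j\in J$ and $j\notin J$ compute the same gradients up to and including the first time that (12) holds for $j$. Thus the event $j\in P$ is independent of the event $j\in J$, and

$$E\big|(P\cap J)\setminus S\big|=\pi E|P\setminus S|\le1200\pi N\le B/4.$$

With conditional probability at least $1/2$, this count is at most $B/2$. Every point then has at most $2s+B/2\le B$ non-zeros, and the run succeeds. ∎

## Appendix C. Proof of Theorem 5

Since $T\le12\sqrt\kappa$, every working set has size at most $s+Tb\le10^4\kappa s$. Hence (7) applies to all points below.

By (7), $F$ is coercive on each $s$-dimensional coordinate subspace, so some $s$-sparse $u$ attains $F_s$. The function $c\mapsto F(cu)$ on $c>0$ is minimized at $c=1$. Therefore $\nabla L(u)^Tu+\gamma\|u\|_1=0$, and

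$$F(0)-F(u)=D(0,u)\ge\tfrac\mu2\|u\|^2.\tag{13}$$

**One inner iteration.** Consider an outer iteration starting from $v$. Let $r=\|u-v\|$ and $U=\sum_{j\notin J_0}|u_j|\le\sqrt s\,r$. Define

$$e_t\equiv a_t\max_{j\notin J_t}\max(|g_j^t|-\gamma,0),$$

with $e_t=0$ if $J_t$ contains all indices.

For $j\notin J_{t-1}$ we have $z_j^{t-1}=\bar w_j^t=0$, so the $j$th term of $q_t$ is

$$\tfrac{\beta_t}2z_j^2+a_t(g_j^tz_j+\gamma|z_j|).\tag{14}$$

By the selection rule, each newly added coordinate has $|z_j^t|\ge e_t/\beta_t$. Consequently,

$$\|z^t-z^{t-1}\|^2\ge be_t^2/\beta_t^2.\tag{15}$$

We use $\beta_t$-strong convexity on the coordinates in $J_t$, and (14) on the others, to get

$$q_t(u)\ge q_t(z^t)+\tfrac{\beta_t}2\|u-z^t\|^2-e_tU.\tag{16}$$

Let $\ell_t$ be the linearization of $L$ at $\bar w^t$. From (7), $\ell_t(u)+\frac\mu2\|u-\bar w^t\|^2\le L(u)$. Dropping the nonnegative term $a_t\frac\mu2\|z^t-\bar w^t\|^2$ from (16), we obtain

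$$\begin{aligned}&a_t\big(\ell_t(z^t)+\gamma\|z^t\|_1\big)+\tfrac{\beta_{t-1}}2\|z^t-z^{t-1}\|^2\\&\qquad\le a_tF(u)+\tfrac{\beta_{t-1}}2\|u-z^{t-1}\|^2-\tfrac{\beta_t}2\|u-z^t\|^2+e_tU.\end{aligned}$$

Since $w^t-\bar w^t=\theta_t(z^t-z^{t-1})$, relations (5) and (7) also give

$$A_tF(w^t)\le A_{t-1}F(w^{t-1})+a_t\big(\ell_t(z^t)+\gamma\|z^t\|_1\big)+\tfrac14\|z^t-z^{t-1}\|^2.$$

Define the potential

$$V_t\equiv A_t\big(F(w^t)-F(u)\big)+\tfrac{\beta_t}2\|u-z^t\|^2.$$

We have $\beta_{t-1}\ge1$. We also have $\beta_t\le2\beta_{t-1}$, because $\mu a_t\le1$ for $t\le2$ and $a_t\le A_{t-1}$ for $t\ge3$. The two preceding inequalities and (15) imply

$$V_t-V_{t-1}\le e_tU-\frac{\beta_{t-1}}4\|z^t-z^{t-1}\|^2\le e_tU-\frac{be_t^2}{8\beta_t}\le\frac{2\beta_tU^2}b.$$

**One outer iteration.** The choice of $T$ ensures $\mu A_T\ge15$. Summing over $t$,

$$V_T\le\frac{r^2}2+\frac{2T\beta_Tsr^2}b=\frac{r^2}2+\frac{\beta_Tr^2}{32}\le\frac{\beta_Tr^2}{16}.$$

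If some recorded point has $F(w^T)<F(u)$, the theorem holds. Otherwise both terms of $V_T$ are nonnegative in every outer iteration, so

$$F(w^T)-F(u)\le\frac{\mu r^2}{15}\qquad\text{and}\qquad\|z^T-u\|^2\le\frac{r^2}8.$$

By (4), the next center has squared distance at most $r^2/2$ from $u$. The last recorded point therefore has gap at most $2^{1-K}\mu\|u\|^2/15$. Inequality (13) completes the proof. ∎

## Appendix D. Proofs of Lemma 6 and Theorem 1(c)

**Part 1 of Lemma 6.** The maximization defining $h_S$ has a $(1/\Lambda)$-strongly concave objective and a nonempty compact convex feasible set. Thus $h_S$ is convex with a $\Lambda$-Lipschitz gradient. That gradient is minus the maximizer, padded with zeros.

Let $\eta(w)=h_S(w)+2u^Tw$. Then $|\nabla_j\eta|\le G$ for $j\le m$, and $\nabla_j\eta=0$ otherwise. The function $\psi$ is nonnegative, convex, and nondecreasing, so $L_S$ is nonnegative and $1$-strongly convex.

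Furthermore, $0\le\psi'\le1$, and $\psi'$ is $(1/s)$-Lipschitz. The gradient $\nabla L_S=w-2u+\psi'(\eta)\nabla\eta$ therefore has Lipschitz constant at most

$$1+\Lambda+\frac{G^2m}s\le\frac{3G^2m}s=\frac{48m}{\rho^2s}\le\kappa.$$

Its coordinate-wise constant is at most

$$1+\Lambda+\frac{G^2}s\le\frac{3G^2B}s=\frac{48B}{\rho^2s}\le\kappa_1.$$

**Part 2.** The extra constraint gives $h_S(u)\le-3s$, so $\psi(\eta(u))=0$. Hence $f(w)\ge\|w\|_1+\frac12\|w-2u\|^2$, with equality at $u$. The right side is $1$-strongly convex and attains its minimum $3s/2$ at $u$.

**Part 3.** The maximizer in (8) is

$$d_j(w)=\min\big(G,\max(0,G-\Lambda w_j)\big).$$

For $w\in R^J$ it satisfies $\sum_{j\in S}d_j(w)\ge G|S\setminus J|>4s$. By continuity, $h_S=h$ near $w$.

Let $\phi(w_j)$ be the maximum of the $j$th term of (8). If $w_j\le0$, choosing $d_j=G$ gives $\phi(w_j)+2u_jw_j\ge0$. If $w_j>0$, choosing $d_j=0$ gives

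$$\phi(w_j)+2u_jw_j\ge-\frac{G^2}{2\Lambda}=-\frac s{2B}.$$

At most $B$ coordinates are positive, so $\eta(w)\ge s/2>0$. Near $w$ we may therefore substitute $\psi(t)=t+s/2$ into (9). The terms in $u^Tw$ cancel, leaving $L_0$. ∎

**Proof of Theorem 1(c).** Choose $S$ uniformly among the $s$-subsets of $\{1,\ldots,m\}$. Say that $J$ *hits* $S$ if $|S\setminus J|\le\rho s$. Let $k=\lceil(1-\rho)s\rceil$. For a fixed $J$ with $|J|\le B$,

$$\Pr[J\text{ hits }S]\le\binom sk\Big(\frac Bm\Big)^k\le\Big(\frac{4B}m\Big)^{(1-\rho)s}\le\Big(\frac{384B}{\rho^2N}\Big)^{(1-\rho)s}.\tag{17}$$

Here we used $\binom sk\le2^s\le4^{(1-\rho)s}$.

For any $w$, let $J(w)$ index its $s$ largest entries, with ties broken by index. Pair each $i\in S\setminus J(w)$ with a distinct $j\in J(w)\setminus S$. Since $w_j\ge w_i$, we have $(1-w_i)^2+w_j^2\ge1/2$. Part 2 of Lemma 6 then gives

$$f(w)-f^*\ge|S\setminus J(w)|/4.$$

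Relative error at most $\rho/6$ means $f(w)-f^*\le\rho s/4$, so it forces $J(w)$ to hit $S$.

Fix the method's random choices and run it on $L_0$, stopping it if it would exceed its limits. This produces at most $Q$ queried sets and one output set $J(w)$, all independent of $S$. If none of them hits $S$, Part 3 of Lemma 6 shows by induction that the method behaves identically on $L_S$, and so it fails.

By (17) and a union bound, the claimed inequality holds on average over $S$ and the random choices. It therefore holds for some $S$. ∎

## Appendix E. Proof of Theorem 7

Let $u$ be the indicator vector of $S$. Each unit vector $e_j$ with $j\in S$ occurs once in the training set. Every other instance has $u^Tx_i\ge2$.

**The solution for L2 loss.** Take $C=2$. Then

$$f(w)\ge\|w\|_1+2\sum_{j\in S}\max(1-w_j,0)^2.$$

The right side has the unique minimizer $\frac34u$. Equality holds there, because all other instances have margin at least $3/2$. Thus $w^*=\frac34u$ and $f^*=7s/8$.

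**The solution for logistic loss.** At the point $nu$, write $-\nabla_jL=Cc_j$, where

$$c_j=\sum_{i=1}^l\frac{x_{ij}}{1+e^{nu^Tx_i}}.$$

The instances with $u^Tx_i\ge2$ contribute at most $2^{n-1}e^{-2n}<e^{-n}/2$ in total. Hence $0\le c_j<e^{-n}/2$ for $j\notin S$.

For $j\in S$, symmetry gives a common value $c$, which depends only on $n$ and $s$ and lies in $[e^{-n}/2,\,2e^{-n}]$. With $C=1/c$, the gradient is $-1$ on $S$ and has magnitude less than one elsewhere. Thus $nu$ is optimal. It is unique because the instances span $R^n$, which makes $L$ strictly convex. Also,

$$f^*\le sn+C\big(se^{-n}+2^{n-1}e^{-2n}\big)\le sn+2s+1\le n^2.$$

**Sparse calls reveal nothing.** Suppose that an index set $I$ contains neither $S_1$ nor $S_2$. Every parity constraint then involves a coordinate outside $I$. The restriction to $I$ of a uniformly chosen instance is therefore uniform on $\{0,1\}^I$.

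Call $J$ *uninformative* if $|S_1\setminus J|\ge3$ and $|S_2\setminus J|\ge3$. For $w\in R^J$, the value and each gradient or Hessian entry are sums over the instances. Each summand depends only on the features in $J$ and at most two others. For an uninformative $J$, these sums equal those of a fixed reference data set, in which every vector of $\{0,1\}^n$ has weight $1/2$.

**Uninformative outputs are poor.** If $J$ is uninformative and $|J|\le B\le n/2$, then at least $2^{n/2-1}$ instances vanish on $J$. Thus every $w\in R^J$ has

$$f(w)\ge C\,2^{n/2-1}\xi(0).$$

Since $n\ge2s\ge12$, this bound exceeds $2f^*$ for both losses.

**Counting.** Choose $(S_1,S_2)$ uniformly. A fixed $J$ with $|J|\le B$ fails to be uninformative with probability at most

$$2\binom{s/2}2\Big(\frac Bn\Big)^{s/2-2}\le\frac{s^2}4\Big(\frac Bn\Big)^{s/2-2}.$$

As in Appendix D, fix the method's random choices and run it on the reference data. It fails on the true data whenever its queried sets and its output support are all uninformative. A union bound over these at most $Q+1$ sets, followed by averaging, proves the theorem. ∎

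## References

A. Agarwal, S. Negahban, and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. In *NIPS*, 2012.

K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22, 2021.

K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *ICML*, 2022.

H. Fang, Z. Fan, Y. Sun, and M. P. Friedlander. Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization. In *AISTATS*, 2020.

D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

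P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

T. B. Johnson and C. Guestrin. Blitz: A principled meta-algorithm for scaling sparse optimization. In *ICML*, 2015.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 26(2), 2016.

Q. Lin and L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Computational Optimization and Applications*, 60(3), 2015.

M. Massias, A. Gramfort, and J. Salmon. Celer: A fast solver for the Lasso with dual extrapolation. In *ICML*, 2018.

Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1), 2005.

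G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6), 2010.

Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

P. Tseng and S. Yun. A coordinate gradient descent method for nonsmooth separable minimization. *Mathematical Programming*, 117:387–423, 2009.

L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11, 2010.

G.-X. Yuan, K.-W. Chang, C.-J. Hsieh, and C.-J. Lin. A comparison of optimization methods and software for large-scale L1-regularized linear classification. *Journal of Machine Learning Research*, 11:3183–3234, 2010.

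S. Yun and K.-C. Toh. A coordinate gradient descent method for l1-regularized convex minimization. *Computational Optimization and Applications*, 48(2):273–307, 2011.
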